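# KNOW WHEN TO STOP: THE LEARNING CURVE OF REGRET-BASED POST-TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret-minimization fine-tuning (RMFT) trains a policy to imitate its own lowest-regret rollouts in each scenario. Selection uses the hidden scenario and the deployed policy cannot, so it is unclear whether the procedure can teach exploration. We determine the learning curve of population RMFT with small updates on finite families of stochastic bandits with horizon $T$. After $u$ nats of selection, the deployed regret in every scenario equals the $e^{-u}$-quantile of the initial regret law up to $o(T)$, until one of these quantiles reaches zero. With $K$ arms and unique optima, training from the uniform policy therefore becomes no-regret at $u=T\log K$, whatever the prior and the reward laws. Regret is linear at every smaller multiple of $T$. When rollouts are ranked by their number of suboptimal actions, which is the regret ranking for two arms, the regret at this time is $O(\log^5T)$, also in contextual bandits. An $\epsilon$-greedy initialization reaches the same guarantee at $u=-T\log(1-\epsilon+\epsilon/K)$.

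## 1 INTRODUCTION

An agent facing an unfamiliar environment must take some costly actions in order to learn which actions are good. RMFT (Park et al., 2025) tries to instill this behavior in language models without an expert. It samples rollouts in each training scenario, keeps the fraction $\alpha$ with lowest regret, and fine-tunes on them.

Anonymous (2027) identify two requirements for this to work. Good trajectories must be *accessible* under the initial policy, and the selected behavior must be *realizable* without knowledge of the scenario. Their bound after $J$ iterations adds an accessibility term to transfer residuals weighted by up to $\alpha^{-(J-1)}$, and they solve the dynamics in a one-round model. Exploration needs several rounds, however, and selection works against it: within a scenario, an exploratory pull of a suboptimal arm only adds regret. This leaves a basic question: *Can imitating one's own best rollouts produce a policy that explores and has no regret, and if so, when?*

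We answer this question for exact population fitting with small updates. First, we show that accessibility alone determines the deployed regret to leading order. Second, for binary scores we sharpen this law to polylogarithmic accuracy and allow adaptive initial policies. Third, we obtain an explicit stopping time at which the policy is no-regret, and we compute how much a distilled initialization advances it. The results include families in which exploration is indispensable, such as two arms with means $(0.5,0.4)$ or $(0.5,0.6)$.

### 1.1 Related Work

#### 1.1.1 Post-Training for Sequential Decisions

Supervised pretraining can transfer the regret guarantee of a good teacher algorithm (Lin et al., 2024). RMFT assumes no such teacher. The theory in Park et al. (2025) concerns a single-layer transformer in a simplified setting, and the closest work to ours is Anonymous (2027). There are known reasons for pessimism. Conditioning on good outcomes can select luck (Paster et al., 2022), and an imitator can mistake its own actions for evidence about a hidden task (Ortega et al., 2021). We know of no earlier learning curve for scenario-wise selection under bandit feedback.

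#### 1.1.2 Theory of Selection and Imitation

For a fixed reward or success criterion, imitation of reweighted rollouts improves the policy (Russo, 2026) and converges to an optimum (Štrupl et al., 2022; Brun & Sun, 2026). These results do not cover RMFT, whose criterion moves with the policy, separately in each scenario. Small rank-weighted steps appear in Ollivier et al. (2017), and de Vries et al. (2026) study the risk preferences of elite filters. Yang et al. (2024) use large deviations to show that best-of-$N$ sampling from a memoryless model is asymptotically optimal for its KL divergence. Their setting has no hidden scenario and no refitting.

We borrow three ideas. Lemma 3.1 adapts the central-path property of natural policy gradient (Müller & Cayci, 2024) to a changing loss, using the telescoping argument of Kakade & Langford (2002). Our comparison policy is the standard solution of KL control (Todorov, 2006). Appendix B uses a Gibbs conditioning argument in the manner of Csiszár (1984).

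## 2 Bandit policies and damped regret-based selection

### 2.1 Environments with a hidden scenario

A scenario $s$ is drawn from a prior $\rho$ with full support on a finite set. In each of $T$ rounds, the agent sees a context $X_t$, picks one of $K\ge2$ actions $A_t$, and receives a reward $Y_t\sim p_s(\cdot\mid X_t,A_t)$. Contexts are i.i.d. from a fixed law with full support on a finite set. A *stochastic bandit* has one context. Rewards lie in a finite subset of $[0,1]$, and the kernels $p_s$ are strictly positive and pairwise distinct.

A policy $\sigma(a\mid h_{t-1},x)$ sees the past history and the current context, but not $s$. Its trajectory law in scenario $s$ is $P_\sigma^s$. The evaluator uses

$$R_t=\sum_{i\le t}\Delta_s(X_i,A_i),\qquad R=R_T,$$

where the gaps $\Delta_s(x,a)\in[0,1]$ are not all zero and $\min_a\Delta_s(x,a)=0$. Differences of mean rewards give pseudo-regret. Indicators of suboptimal actions give the *mistake count*, which bounds pseudo-regret from above.

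### 2.2 A damped elite update

If $R$ has CDF $F$, the rank of a rollout with score $r$ is $F(r^-)+\xi\,[F(r)-F(r^-)]$, where an independent $\xi\sim\mathrm{Unif}[0,1]$ breaks ties. Ranks are uniform on $[0,1]$. A rollout of rank $x$ is kept with probability $\varphi(x)$. We assume that $\varphi$ is nonincreasing, that $\alpha=\int_0^1\varphi<1$, and that $1-\varphi(x)=O(x^2)$.

The elite operator of Anonymous (2027) is $\varphi(x)=\mathbf 1\{x\le\alpha\}$. Keeping the best $k$ of $L$ rollouts, with $2\le k<L$, is $\varphi(x)=\mathbb P(\mathrm{Bin}(L-1,x)<k)$.

> **Algorithm 1: Population RMFT with step size $\eta$**
>
> Start from $\pi^{(0)}=\pi_0$. For $j=0,1,\dots$:
>
> 1. In each scenario, let $Q^s_j$ be the law of a rollout of $\pi^{(j)}$ conditional on being kept, with ranks computed in that scenario.
> 2. Fit $\pi^{(j+1)}$ by maximum likelihood, over all policies, to $\sum_s\rho(s)\,[(1-\eta)P^s_{\pi^{(j)}}+\eta Q_j^s]$.

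**Throughout, $0<\eta\le T^{-4}$.** Put $\beta=\eta(1-\alpha)/\alpha$. One step multiplies the weight of the best ranks by $1+\beta$, so we measure training time in nats and write $\pi_u=\pi^{(\lfloor u/\beta\rfloor)}$. Thus $e^{-u}$ plays the role that $\alpha^J$ has for undamped selection.

Let $\nu_u^s$ be the law of $R$ under $P^s_{\pi_u}$, with CDF $F_u^s$. Define the rank loss and its accumulation by

$$\psi=\frac{1-\varphi}{1-\alpha},\qquad \ell_u^s(r)=\mathbb E_\xi\,\psi\big((1-\xi)F_u^s(r^-)+\xi F_u^s(r)\big),\qquad \Lambda_u^s=\int_0^u\ell_v^s\,\mathrm dv. \tag{1}$$

The function $\ell_u^s$ is nondecreasing, lies between $0$ and $\bar\psi=1/(1-\alpha)$, and has mean one under $\nu_u^s$.

### 2.3 Initial policies

We assume that all action probabilities of $\pi_0$ are at least some $\pi_{\min}>0$, and consider two settings. Each specifies a one-round gap law $m_s$.

**Assumption 1 (Arbitrary gaps).** The initial policy $\pi_0(a\mid x)$ is memoryless, and the law $m_s$ of $\Delta_s(x,A)$, for $A\sim\pi_0(\cdot\mid x)$, does not depend on $x$.

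The second condition is automatic in stochastic bandits.

**Assumption 2 (Binary gaps, adaptive initialization).** The gaps lie in $\{0,1\}$. For each $s$ there are a nondegenerate law $m_s$ on $\{0,1\}$ and a finite set $\mathcal P_s$ of kernels other than $p_s$ such that
$$\pi_0(\Delta_s(x,A)=0\mid h,x)\le m_s(0)\quad\text{for all }h,x.$$
Equality holds whenever the rewards in $h$ are strictly more likely under $p_s$ than under every member of $\mathcal P_s$.

With unique optimal actions, this covers the uniform policy and $\epsilon$-greedy (Appendix D).

In both settings, let $\mu_s$ be the law of a sum of $T$ independent draws from $m_s$. Put $\theta_s=-\log m_s(0)$, $\theta_*=\min_s\theta_s$, and

$$I_s(r)=-\log\mu_s([0,r]),\qquad D_s(\theta)=\min\{\operatorname{mean}(m'):\mathrm{KL}(m'\|m_s)\le\theta\}. \tag{2}$$

The function $D_s$ is continuous and decreases strictly to zero on $[0,\theta_s]$. The environment, $\pi_0$ and $\varphi$ stay fixed as $T$ grows. Constants may depend on them, but not on $T$, $\eta$ or $u$.

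## 3 From initial accessibility to deployed regret

This section states the learning curve and the resulting stopping rule. Proofs are in Appendices A–D.

We first identify the control problem that each iterate solves. For a policy $\sigma$ started from history $h_t$, let

$$V_u^s(\sigma\mid h_t)=\mathbb E_\sigma^s\Big[\Lambda_u^s(R)+\sum_{i>t}\log\frac{\sigma(A_i\mid h_{i-1},X_i)}{\pi_0(A_i\mid h_{i-1},X_i)}\,\Big|\,h_t\Big].$$

Let $V_u(\sigma\mid h_t)$ be its average under the posterior of $s$ given $h_t$.

**Lemma 3.1 (Accumulated rank loss).** *For $u=O(T)$, every history $h$ and every policy $\sigma$,*
$$V_u(\pi_u\mid h)\le V_u(\sigma\mid h)+O(T^{-2}),\qquad V_u(\pi_u\mid\varnothing)=u+O(T^{-2}).$$
*Neither Assumption 1 nor Assumption 2 is needed.*

The lemma does not yet bound regret. The loss $\Lambda_u^s$ is generated by the dynamics, and the second identity constrains only an average over scenarios. The main work is to show that all scenarios advance at the same speed, and that $\Lambda_u^s$ becomes steep enough to confine the regret in each.

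### 3.1 The learning curve for arbitrary gaps

**Theorem 3.1 (Exact learning curve).** *Under Assumption 1, for every scenario $s$,*
$$\lim_{T\to\infty}\ \sup_{0\le u\le\theta_*T}\ \mathbb E^s_{\pi_u}\Big|\frac RT-D_s\Big(\frac uT\Big)\Big|=0. \tag{3}$$

Here $\mu_s$ is the initial regret law, and $TD_s(u/T)$ is its $e^{-u}$-quantile up to $o(T)$. In terms of the accessibility function $A_0$ of Anonymous (2027), the expected normalized regret is $A_0(e^{-u})+o(1)$. This is an equality, and it assumes nothing about transfer residuals.

### 3.2 Polylogarithmic accuracy for binary gaps

**Theorem 3.2 (Sharp tracking).** *Under Assumption 2, for every scenario $s$,*
$$\sup_{0\le u\le\theta_*T}\ \mathbb E^s_{\pi_u}\big|I_s(R)-u\big|=O(\log^5T). \tag{4}$$
*If $\theta_s=\theta_*$, then $\mathbb E^s_{\pi_u}R=O(\log^5T)$ at $u=\theta_*T$.*

### 3.3 A stopping rule that does not depend on the prior

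**Corollary 3.1 (Onset of no-regret behavior).** *Suppose the optimal action is unique in every scenario and context. Stop Algorithm 1 after*
$$J_*=\Big\lfloor\frac{\alpha\,\theta\,T}{(1-\alpha)\,\eta}\Big\rfloor$$
*iterations, with $\theta$ as below. Then the expected pseudo-regret in every scenario obeys the stated bound.*

| Environment | Ranking | Initial policy | $\theta$ | Regret |
|---|---|---|---|---|
| Stochastic, $K$ arms | Pseudo-regret | Uniform | $\log K$ | $o(T)$ |
| Contextual, $K$ arms | Mistake count | Uniform | $\log K$ | $O(\log^5T)$ |
| Contextual, $K$ arms | Mistake count | $\epsilon$-greedy, $0<\epsilon\le1$ | $-\log(1-\epsilon+\epsilon/K)$ | $O(\log^5T)$ |

*For two-armed stochastic bandits, the last two rows hold with ranking by pseudo-regret. In every row, stopping at a fixed fraction of $J_*$ smaller than one gives regret $\Omega(T)$.*

## 4 Efficiency, luck, and initialization

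This section examines how well RMFT uses its departure from the initial policy, and where the accessibility law ends.

**Proposition 4.1 (Optimal use of divergence).** *Under Assumption 1, for $u\le\theta_*T$, we have $\mathrm{KL}(P^s_{\pi_u}\|P^s_{\pi_0})=u+o(T)$ in every scenario. No policy with this divergence has expected regret smaller by more than $o(T)$, even if it is told $s$.*

Hiding the scenario is therefore free to leading order. Luck in the contexts is not, so the condition on $m_s$ in Assumption 1 cannot simply be removed.

**Proposition 4.2 (Lucky contexts).** *Take one scenario, two equally likely contexts with gap vectors $(0,0)$ and $(0,1)$, and uniform $\pi_0$. At $u=T\log(4/3)$, the $e^{-u}$-quantile of the initial regret law is zero, but $\pi_u$ has regret $\Omega(T)$.*

**Distillation.** An $\epsilon$-greedy teacher with fixed $\epsilon$ has linear regret. By Corollary 3.1, RMFT turns an exact copy of it into a policy with polylogarithmic regret. For small $\epsilon$, this takes fewer iterations than a uniform start by a factor of order $\epsilon^{-1}\log K$. This agrees qualitatively with the advantage of distillation observed by Anonymous (2027), although it does not certify those experiments.

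**Why the whole training path matters.** A fixed-point analysis could not give Corollary 3.1. Suppose each arm of a stochastic bandit is the unique optimum with probability $1/K$, and use the threshold rule with $\alpha\le1/K$. The policy that draws one arm uniformly and repeats it is then a fixed point with linear regret.

## 5 Conclusion

Small-step RMFT follows the lower tail of its initialization in all scenarios at once, and it learns the exploration needed to do so. From a uniform or $\epsilon$-greedy start, it becomes no-regret at an explicit time.

The proofs require a finite scenario family, exact population fitting and $\eta\le T^{-4}$. The largest permitted step gives $O(T^5)$ iterations. We have not proved the results for the undamped update $\eta=1$ or for finite-sample fitting. We make no claim about training beyond $\theta_*T$, or about optimality of the exponent in $\log^5T$.

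## REFERENCES

Anonymous. Teach me no regret: Statistical analysis of accessibility and realizability in regret-based post-training. Under review, ICLR 2027.

M. Brun and X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

J. A. de Vries, N. D. Lawrence, and Z. Dai. Follow the winners: Conservative policy improvement with the cross-entropy method for critic-free RFT. arXiv:2610.03361, 2026.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

L. Lin, Y. Bai, and S. Mei. Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. *ICLR*, 2024.

J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

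Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. *JMLR*, 2017.

P. A. Ortega et al. Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.

C. Park, Z. Chen, A. Ozdaglar, and K. Zhang. Post-training LLMs as better decision-making agents: A regret-minimization approach. arXiv:2511.04393, 2025.

K. Paster, S. McIlraith, and J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. *NeurIPS*, 2022.

D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, and J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.

E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.

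J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, and A. Beirami. Asymptotics of language model alignment. *ISIT*, 2024.

## SUPPLEMENTARY MATERIAL

Appendix A develops the common tools. Appendices B and C prove the two theorems, and Appendix D derives their consequences.

## A COMPARISON AND LOCALIZATION

We take $T$ large. Positive constants $C,\kappa$ may change between lines, and we drop the indices $s,u$ when they are clear. We write $\nu(f)$ for $\int f\,\mathrm d\nu$. Besides Pinsker's inequality, we use the entropy inequalities

$$\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f,\qquad P(A)\log\frac1{Q(A)}\le \mathrm{KL}(P\|Q)+\log2. \tag{5}$$

We also use Ville's inequality: a nonnegative supermartingale started at $w$ ever reaches $b$ with probability at most $w/b$. Finally, $T$ independent draws from $m$ have at most $T^C$ possible empirical laws, and each such law $m'$ has probability between $T^{-C}e^{-T\,\mathrm{KL}(m'\|m)}$ and $e^{-T\,\mathrm{KL}(m'\|m)}$.

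### A.1 The reference lower tail

For $\theta\in[0,\theta_s]$, let $m^\theta(d)\propto m(d)e^{-\lambda d}$, with $\lambda\in[0,\infty]$ chosen so that $\mathrm{KL}(m^\theta\|m)=\theta$. For $\lambda<\infty$ and any law $m'$ on the support of $m$,

$$\mathrm{KL}(m'\|m^\theta)=\mathrm{KL}(m'\|m)-\theta+\lambda\,[\operatorname{mean}(m')-\operatorname{mean}(m^\theta)]. \tag{6}$$

Hence $D(\theta)=\operatorname{mean}(m^\theta)$, which is continuous and strictly decreasing. Moreover,

$$T\theta\le I(TD(\theta))\le T\theta+C\log T,\qquad I(n)\ge\theta_sT-Cn\log T\quad(n\ge1). \tag{7}$$

The first inequality is Chernoff's bound. For the second, round the masses of $m^\theta$ at positive gaps down to multiples of $1/T$ and move the remainder to zero. This does not increase the mean, and it changes the divergence by $O(\log T/T)$. For the third, $R\le n$ allows at most $n/d_0$ nonzero gaps, where $d_0$ is the smallest positive gap.

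### A.2 Proof of Lemma 3.1

Write $\ell_j$ for the rank loss at iteration $j$. Let $f_j(\cdot)$ be the conditional expectation of $\ell_j^s(R)$ given a partial history, under $\rho$ and $\pi^{(j)}$. The training law has density $1+\beta(1-\ell_j^s(R))$ relative to the rollout law. Maximum likelihood returns its conditional action probabilities, so

$$\log\frac{\pi^{(j+1)}(a\mid h,x)}{\pi^{(j)}(a\mid h,x)}=\log\frac{1+\beta-\beta f_j(h,x,a)}{1+\beta-\beta f_j(h,x)}=\beta\,[f_j(h,x)-f_j(h,x,a)]+O(\beta^2).$$

The posterior given a history does not depend on the policy. Hence, under any $\sigma$ and given $(h_{i-1},X_i,A_i)$, the conditional mean of $f_j(h_i,X_{i+1})$ is $f_j(h_{i-1},X_i,A_i)$. For $i=T$ the same holds for $\ell_j^s(R)$. Summing over rounds gives

$$\mathbb E_\sigma\Big[\sum_{i>t}\log\frac{\pi^{(j+1)}}{\pi^{(j)}}\,\Big|\,h_t\Big]=\beta f_j(h_t)-\beta\,\mathbb E_\sigma[\ell_j^s(R)\mid h_t]+O(T\beta^2),$$

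where $s$ follows its posterior. Summing over $j<\lfloor u/\beta\rfloor$ yields

$$V_u(\sigma\mid h_t)=\beta\sum_jf_j(h_t)+\mathbb E_\sigma\Big[\sum_{i>t}\log\frac{\sigma}{\pi_u}\,\Big|\,h_t\Big]+O(uT\beta+\beta).$$

The middle term is nonnegative and vanishes for $\sigma=\pi_u$. The error is $O(T^{-2})$, and $f_j(\varnothing)=1$. □

### A.3 An informed comparison policy

Fix $s$ and $u\le\theta_*T$. For independent $G_i\sim m$, set

$$Z_t(r)=\mathbb E\,e^{-\Lambda_u(r+G_1+\dots+G_{T-t})},\qquad \Phi_u=-\log Z_0(0).$$

The *reference chain* moves in round $t$ from $r$ to $r+d$ with probability $m(d)Z_t(r+d)/Z_{t-1}(r)$. Let $\gamma_u^{t,r}$ be its terminal law when started from $r$ after round $t$. This is the law of $r+G_1+\dots+G_{T-t}$ reweighted by $e^{-\Lambda_u}$. In particular,

$$\gamma_u:=\gamma_u^{0,0}=e^{\Phi_u-\Lambda_u}\mu,\qquad -\partial_u\log Z_t(r)=\gamma_u^{t,r}(\ell_u)\ \text{ for a.e. }u. \tag{8}$$

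Thus $\Phi$ is continuous and nondecreasing, with $\Phi_0=0$. Define

$$g^s(a\mid h_{t-1},x)=\pi_0(a\mid h_{t-1},x)\,Z_t(R_{t-1}+\Delta_s(x,a))/N_t,\qquad H_u^s=\mathrm{KL}(P^s_{\pi_u}\|P^s_{g^s}),$$

where $N_t$ normalizes. For fixed $s$, $g^s$ is a legitimate policy: it acts as if the scenario were $s$.

Enlarge $\mathcal P_s$, taken empty under Assumption 1, by the kernels of all other scenarios. Put

$$W_t=\sum_{p\in\mathcal P_s}W_t^p,\qquad W_t^p=\prod_{i\le t}\frac{p(Y_i\mid X_i,A_i)}{p_s(Y_i\mid X_i,A_i)}.$$

In scenario $s$, these are martingales under every policy. Call $h_t$ *settled* if $W_t\le T^{-3}$. The posterior probability of $s$ is then at least $1-CT^{-3}$.

Suppose every pair $(x,a)$ has conditional probability bounded below by a positive constant in each round. The factor $\sum_y\sqrt{p\,p_s}$ is at most one for all pairs and strictly smaller for some pair. Hence $\mathbb E\sqrt{W_n^p}\le e^{-\kappa n}$, and

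$$\mathbb P(h_n\text{ is not settled})\le CT^{3/2}e^{-\kappa n}. \tag{9}$$

Under Assumption 1, $N_t=Z_{t-1}(R_{t-1})$, and $R_t$ follows the reference chain under $g$.

Under Assumption 2, since $Z_t$ is nonincreasing, $\pi_{\min}\le N_t/Z_{t-1}(R_{t-1})\le1$. Also, $R_t$ is at least as likely to step up under $g$ as the reference chain is from the same position. When $W_{t-1}<1$, the ratio equals one and the two transitions agree. Processes with steps in $\{0,1\}$ cannot cross without meeting, so they can be coupled with $R_t$ on top.

In both settings, therefore,

$$P_g(R\le r)\le\gamma_u(R\le r)\le e^{\Phi_u-I(r)}. \tag{10}$$

Telescoping the definition of $g$ gives, for every $\sigma$,

$$V_u^s(\sigma\mid h_t)=-\log Z_t(R_t)+\mathrm{KL}\big(P_\sigma^s(\cdot\mid h_t)\,\|\,P_g^s(\cdot\mid h_t)\big)+\Xi,\qquad 0\le\Xi\le CTW_t. \tag{11}$$

Here $\Xi$ is the expected sum of $\log(Z_{i-1}(R_{i-1})/N_i)$ over $i>t$. The sum is at most $CT$ and vanishes unless $W_i\ge1$ for some $i\ge t$, so Ville's inequality gives the bound.

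**Lemma A.1 (Cost of hiding the scenario).** *There is $n_0=O(\log T)$ such that the following hold.*

*(a) $\sum_s\rho(s)\Phi_u^s\le u+1$.*

*(b) Given a settled history $h_t$, the law of $R$ under $P^s_{\pi_u}$ is within $C/T$ of $\gamma_u^{t,R_t}$ in total variation.*

*(c) For $1\le n\le T$ and $0\le r\le n$, we have $-\log Z_n(r)\le\Phi_u+\Lambda_u(n)+Cn\log T$.*

*(d) $H_u^s\le C\big(\log^2T+\max_{s'}\Lambda_u^{s'}(n_0)\big)$.*

*Proof.* (a) By (11), $V_u^s(\pi_u\mid\varnothing)\ge\Phi_u^s+H_u^s$. Average over $s$ and apply Lemma 3.1.

(b) Apply Lemma 3.1 at $h_t$ with $\sigma=g^s$. All costs lie in $[0,CT]$, so the other scenarios contribute $O(T^{-2})$. By (11), the conditional divergence of $\pi_u$ from $g^s$ is $O(T^{-2})$, and Pinsker's inequality applies. Under $g^s$, the process follows the reference chain unless $W$ reaches one, which has probability at most $T^{-3}$.

(c) Given a sequence $d$ of $T$ gaps, delete its first $n$ entries. Then set to zero the first $\lceil n/d_0\rceil$ remaining nonzero entries, or all of them if there are fewer. The result $d'$ satisfies $r+\sum d'\le\max(\sum d,n)$, so
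$$\textstyle\Lambda_u(r+\sum d')\le\Lambda_u(\sum d)+\Lambda_u(n).$$
Under independent sampling from $m$, the probability of $d'$ is at least $m(0)^{\lceil n/d_0\rceil}$ times that of $d$. Each $d'$ has at most $T^{Cn}$ preimages. Summing gives $Z_0(0)\le T^{Cn}e^{\Lambda_u(n)}Z_n(r)$.

(d) Choose $n_0$ so that (9) is at most $1/T$ under $\pi_0$. Let $\sigma$ follow $\pi_0$ for $n_0$ rounds and then $g^{\hat s}$, where $\hat s$ is the maximum-likelihood scenario. On settled histories $\hat s=s$. Thus (11) and (c) give
$$V_u^s(\sigma\mid\varnothing)\le\Phi_u^s+\Lambda_u^s(n_0)+C\log^2T.$$
Compare with the lower bound in the proof of (a), using Lemma 3.1 and $\min_s\rho(s)>0$. □

### A.4 Localization of the regret

The next lemma shows that $\Lambda_u$ is nearly flat below the level where $I(r)=\Phi_u$, and that it suppresses regret above that level.

**Lemma A.2 (Localization).** *Fix $s$, $U\le\theta_*T$, $B,M\ge1$ and $0\le\delta\le1/2$. Suppose that for all $v'\le v\le U$,*
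$$H_v\le B,\qquad |\Phi_v-\Phi_{v'}-(v-v')|\le\delta(v-v')+M.$$
*Let $u\le U$ and $r\ge0$. The following hold with constants $C,\kappa,\delta_0>0$ depending only on $\varphi$.*

*(a) Put $a=I(r)-\Phi_u-M$. Then $\Lambda_u(r)\le C(B+\max(-a,0))$. If $a>0$, then also $\Lambda_u(r)\le CB^2/a$.*

*(b) Let $\delta\le\delta_0$. Let $\mu'$ be a law that stochastically dominates $\mu$, with $\mu\le e^M\mu'$ on $(r,\infty)$. Suppose $F_v\ge F_v'-\delta$ for all $v\le U$, where $F'_v$ is the CDF of $\gamma'_v\propto e^{-\Lambda_v}\mu'$. Then*
$$\gamma_u(R>r)\le\exp\big(C(B+M)-\kappa(\Phi_u-I(r))\big).$$

*Proof.* (a) For $v\le u$, we have $I(r)-\Phi_v\ge a+(u-v)/2$. By (5) and (10), $F_v(r)\le2B/(a+(u-v)/2)$ whenever the denominator is positive. Since $\ell_v(r)\le CF_v(r)^2$,
$$\Lambda_u(r)\le C\int_a^\infty\min\{1,B^2/z_+^2\}\,\mathrm dz.$$
Both bounds follow.

(b) We may assume $\mu'((r,\infty))>0$. Define
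$$\Psi_v=-\log\int_{(r,\infty)}e^{-\Lambda_v}\,\mathrm d\mu',\qquad \chi(z)=\int_0^1(z-\psi(x))_+\,\mathrm dx.$$
The function $\chi$ is convex, nondecreasing, and positive for $z>0$. We first show that

$$\partial_v\Psi_v=\gamma_v'(\ell_v\mid R>r)\ge1+\chi(\ell_v(r))-\bar\psi\delta. \tag{12}$$

Put $z=\ell_v(r)$, extend $\psi$ by zero to negative arguments, and let $\psi_z=\max(\psi,z)$. For $r'>r$, we have $\psi\ge z$ on $[F_v(r'^-),F_v(r')]$. Consequently,
$$\ell_v(r')\ge\mathbb E_\xi\,\psi_z\big((1-\xi)F'_v(r'^-)+\xi F'_v(r')-\delta\big).$$
When $r'$ is drawn from $\gamma_v'$ conditioned on exceeding $r$, the rank inside this expression is uniform on $[F'_v(r),1]$. As $\psi_z$ is nondecreasing, the conditional mean of $\ell_v$ is at least $\int_0^1\psi_z(x-\delta)\,\mathrm dx\ge1+\chi(z)-\bar\psi\delta$. This proves (12).

Let $\Gamma=\Phi_u-I(r)$. The claim is trivial unless $\Gamma$ exceeds a large constant times $B+M$, so assume that it does. Choose $v_0<u$ with $\Phi_{v_0}=I(r)$, and put $l=u-v_0$. The hypothesis gives
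$$\tfrac23(\Gamma-M)\le l\le2(\Gamma+M).$$
By (a), $\Lambda_{v_0}(r)\le C(B+M)$. Since $e^{-\Phi_u}\ge e^{-\Lambda_u(r)-I(r)}$, we also have $\Lambda_u(r)\ge\Gamma$. The average of $\ell_v(r)$ over $[v_0,u]$ is therefore at least $1/4$.

Stochastic domination gives $\Psi_{v_0}\ge\Phi_{v_0}$. Integrating (12) and using Jensen's inequality,
$$\Psi_u\ge\Phi_{v_0}+l\,(1+\chi(1/4)-\bar\psi\delta),\qquad\text{whereas}\qquad \Phi_u\le\Phi_{v_0}+(1+\delta)l+M.$$
With $\delta_0=\chi(1/4)/(2+2\bar\psi)$, we obtain
$$\gamma_u(R>r)\le e^{\Phi_u+M-\Psi_u}\le e^{2M-l\chi(1/4)/2}.$$
The lower bound on $l$ completes the proof. □

## B PROOF OF THE LEARNING CURVE

*Proof of Theorem 3.1.* Fix $\theta_0<\theta_*$. We claim that for large $T$, all $s$ and all $u\le\theta_0T$,

$$H_u\le B:=C_1\log^2T,\qquad d_{\mathrm{TV}}(\nu_u,\gamma_u)\le T^{-1/9}. \tag{13}$$

Both quantities vanish at $u=0$. Assume (13) on $[0,u_0]$ in every scenario, and take $u_0\le u\le\min(u_0+1,\theta_0T)$.

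**Step 1: Localization.** Since $\nu_v(\ell_v)=1$, (8) gives $\partial_v\Phi_v=1+O(T^{-1/9})$ on $[0,u_0]$. Lemma A.2 applies there with $M=1$, $\delta=CT^{-1/9}$ and $\mu'=\mu$. Also, $0\le\Lambda_u-\Lambda_{u_0}\le\bar\psi$.

By (7), $I(n_0)-\Phi_{u_0}\ge(\theta_*-\theta_0)T/2$. Lemma A.2(a) then gives $\Lambda_u(n_0)\le\bar\psi+1$ for large $T$. So Lemma A.1(d) gives $H_u\le B$ for a suitable $C_1$. Lemma A.2(b) gives

$$\gamma_u(R>r)\le\exp\big(CB-\kappa(\Phi_u-I(r))\big). \tag{14}$$

**Step 2: Gap frequencies.** In this step and the next, constants may depend on $\theta_0$. Put $\theta=(\Phi_u-\sqrt T)_+/T$. Then $\theta\le(\theta_0+\theta_*)/2$, so the atoms of $m^\theta$ are bounded below.

The law $P_g$ has density $e^{\Phi_u-\Lambda_u(R)}\le e^{\Phi_u}$ relative to $P_{\pi_0}$. Let $\hat m$ be the empirical law of the $T$ gaps. Call it *typical* if $T\,\mathrm{KL}(\hat m\|m)\le\Phi_u+\sqrt T$ and, when $\theta>0$, also $R\le TD(\theta)$. The density bound handles the first condition, and (7) and (14) handle the second. Thus $\hat m$ is atypical with $P_g$-probability at most $e^{-\kappa\sqrt T}$.

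For typical $\hat m$, (6) gives $\mathrm{KL}(\hat m\|m^\theta)\le2T^{-1/2}$. Hence $\|\hat m-m^\theta\|_1\le2T^{-1/4}$.

**Step 3: Early rounds barely affect the final regret.** Let $n=\lceil T^{1/8}\rceil$. The gaps are exchangeable under $P_g$, so given $\hat m$ the first $n$ are sampled without replacement. For typical $\hat m$, each word $w$ of $n$ gaps has conditional probability $(1+O(T^{-1/8}))\prod_im^\theta(w_i)$. This product is at least $e^{-Cn}$, so atypical $\hat m$ contribute negligibly. Uniformly in $w$ and in the set $A$,

$$P_g(R\in A,\ \text{first }n\text{ gaps}=w)=\big[\gamma_u(A)+O(T^{-1/8})\big]\prod_{i\le n}m^\theta(w_i). \tag{15}$$

Therefore $d_{\mathrm{TV}}(\gamma_u^{n,r},\gamma_u)\le CT^{-1/8}$ for every attainable $r$.

Given the gaps, the rounds under $P_g$ are independent and have the same conditional laws as under $P_{\pi_0}$. By (15), the law of $h_n$ is thus at most twice that of $n$ independent rounds in which every pair $(x,a)$ has probability bounded below. By (9) and (5), $h_n$ is unsettled with $P_{\pi_u}$-probability at most $CB/n$. Lemma A.1(b) now yields
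$$d_{\mathrm{TV}}(\nu_u,\gamma_u)\le CBT^{-1/8}\le T^{-1/9}.$$
This closes the induction and proves (13).

**Step 4: The full interval.** Between $\theta_0T$ and $\theta_*T$, the function $\Lambda_u$ changes by at most $\bar\psi(\theta_*-\theta_0)T$. The constants in (14) and Lemma A.1(d) do not depend on $\theta_0$, which can be taken arbitrarily close to $\theta_*$. Hence, uniformly in $u\le\theta_*T$ and $r$,

$$H_u=o(T),\qquad \gamma_u(R\le r)\le e^{u-I(r)+o(T)},\qquad\gamma_u(R>r)\le e^{-\kappa(u-I(r))+o(T)}.$$

Now put $\theta=u/T$ and fix $x>0$. By (7), the events $\{R\le TD(\theta+x)\}$ and $\{R>TD(\theta-x)\}$ are exponentially unlikely under $\gamma_u$ whenever the argument of $D$ lies in $[0,\theta_s]$. So is $\{R>T(D(0)+x)\}$, by Hoeffding's inequality, because $\mu$ stochastically dominates $\gamma_u$.

By (5), these events have $\nu_u$-probability $o(1)$, uniformly in $u$. Since $0\le R/T\le1$, $D(\theta_s)=0$ and $D$ is uniformly continuous, letting $x\downarrow0$ proves (3). □

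## C PROOF OF SHARP TRACKING

*Proof of Theorem 3.2.* Near $u=\theta_*T$ mistakes are rare, so the scenario need not be identified early. We instead count the mistakes made before identification. Let $\tau$ be the first settled time, or $T$ if there is none.

**Step 1: Mistakes before identification.** In round $t$, put $z=Z_t(R_{t-1}+1)/Z_t(R_{t-1})\le1$. Under $g$, every action has probability at least $\pi_{\min}z$, and a mistake has probability at most $z/\pi_{\min}$. For $p\in\mathcal P_s$, the conditional mean of the one-round multiplier of $\sqrt{W_t^p}\,e^{\kappa R_t}$ is therefore at most
$$1-cz+(e^\kappa-1)z/\pi_{\min}$$
for a constant $c>0$. For small $\kappa$, this process is a supermartingale under $P_g$.

If $R_\tau>n$, the history is unsettled at the $n$th mistake. Ville's inequality gives $P_g(R_\tau>n)\le CT^{3/2}e^{-\kappa n}$. By (5),

$$\mathbb E_{\pi_u}R_\tau\le C(H_u+\log T). \tag{16}$$

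**Step 2: Monotone comparison.** Two copies of the reference chain cannot cross without meeting. It follows that $\gamma_u^{n,n}$ stochastically dominates $\gamma_u^{t,n}$ for $t\ge n$, and that it increases stochastically with $n$. For bounded nondecreasing $f$, Lemma A.1(b) at time $\tau$ gives

$$\nu_u(f)\le\sum_{n=0}^TP_{\pi_u}(R_\tau=n)\,\gamma_u^{n,n}(f)+C\|f\|_\infty/T. \tag{17}$$

Trajectories that never settle are covered because then $R=R_\tau$, while $\gamma_u^{n,n}$ is supported on $[n,T]$.

**Step 3: All scenarios advance together.** Let $B=C_1\log^2T$, $M=C_2\log^4T$ and $U=\theta_*T-2M-B^2$. We claim that for all $s$ and $u\le U$,

$$H_u\le B,\qquad|\Phi_u-u|\le M/2. \tag{18}$$

This holds at zero. Assume it on $[0,u_0]$, where $u_0\le U$, and take any $u\le\min(u_0+1,U)$. In this step, $C$ does not depend on $C_1$ or $C_2$.

Apply Lemma A.2(a) at time $u_0$ with $r=n\ge1$. By (7), $a\ge B^2-Cn\log T$. If $Cn\log T\le B^2/2$, use the second bound of the lemma, and otherwise use the first. Since $\Lambda_u\le\Lambda_{u_0}+\bar\psi$, both cases give

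$$\Lambda_u(n)\le Cn\log T\qquad(n\ge1). \tag{19}$$

Lemma A.1(d) now gives $H_u\le B$ for a suitable $C_1$.

By (16), for all $v\le u$ we have $P_{\pi_v}(R_\tau\ge n)\le q_n:=\min(1,CB/n)$. Put $e_n(v)=\gamma_v^{n,n}(\ell_v)$, which is nondecreasing in $n$. Taking $f=\ell_v$ in (17) gives

$$1\le e_0(v)+\sum_{n=1}^Tq_n\,[e_n(v)-e_{n-1}(v)]+C/T.$$

The weights $q_n$ do not depend on $v$, so (8) lets us integrate this over $[0,u]$. Summing by parts with $q_{T+1}=0$, and then using Lemma A.1(c) and (19), we get

$$u-\Phi_u\le C+\sum_{n=1}^T(q_n-q_{n+1})\,[-\log Z_n(n)-\Phi_u]\le C+C\log T\sum_{n=1}^Tq_n\le CB\log^2T.$$

This holds in every scenario. Lemma A.1(a) bounds the prior average of $\Phi_u^s-u$ from above, so $|\Phi^s_u-u|\le CB\log^2T$ for each $s$. A suitable $C_2$ closes the induction.

**Step 4: The upper tail.** Let $n_1=\lceil CB/\delta_0\rceil$ with $C$ large, and let $\mu'$ be the law of $n_1+G_1+\dots+G_{T-n_1}$. It dominates $\mu$, and $\gamma_v'=\gamma_v^{n_1,n_1}$. By (16) and (17), $F_v\ge F_v'-\delta_0$ for $v\le U$. Comparing binomial coefficients gives $\mu(k)\le T^{n_1}\mu'(k)\le e^M\mu'(k)$ for $k\ge n_1$. For $u\le U$ and $r\ge n_1$, Lemma A.2(b) yields

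$$\gamma_u(R>r)\le\exp\big(C\log^4T-\kappa(u-I(r))\big). \tag{20}$$

For $r<n_1$, this bound is trivial by (7).

Between $U$ and $\theta_*T$, the function $\Lambda_u$ changes by $O(\log^4T)$. Thus (20) holds for all $u\le\theta_*T$. By (18), (19) and Lemma A.1(c),(d), so do

$$|\Phi_u-u|+H_u\le C\log^4T,\qquad-\log Z_n(n)-\Phi_u\le C(\log^4T+n\log T). \tag{21}$$

**Step 5: Transfer to the deployed policy.** By (10), $P_g(I(R)>u+x)\le e^{\Phi_u-u-x}$. With (5) and (21), this gives
$$\mathbb E_{\pi_u}(I(R)-u)_+\le C\log^4T.$$

For the other side, let $f=(u-I)_+$. It is nondecreasing, vanishes at zero, and is at most $CT$. The binomial law satisfies $I(r-1)\le I(r)+C\log T$ for integers $r\ge1$. So (20) gives $\gamma_u(f>x)\le\exp(C\log^4T-\kappa x)$ for $x\ge0$. Moreover,
$$\gamma_u^{n,n}\le m(1)^{-n}\,\frac{Z_0(0)}{Z_n(n)}\,\gamma_u .$$
Integrating the resulting tail bound and using (21), we obtain $\gamma_u^{n,n}(f)\le C(\log^4T+n\log T)$. Now (17), (16) and (21) give $\nu_u(f)\le C\log^5T$. This proves (4).

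Finally, $\mu([0,r])\ge m(0)^{T-r}$ for integers $0\le r\le T$. Hence $\theta_sR\le\theta_sT-I(R)$, and the regret bound follows from (4) at $u=\theta_sT$. □

## D CONSEQUENCES

*Proof of Corollary 3.1.* The uniform policy has $m_s(0)=1/K$ in every scenario. It satisfies Assumption 1 in the first row, and Assumption 2 with $\mathcal P_s=\varnothing$ in the second.

The $\epsilon$-greedy policy plays uniformly with probability $\epsilon$. Otherwise it plays an action with the largest empirical mean in the current context, with any convention for ties and unseen actions. It therefore picks the optimal action with probability at most $m_s(0):=1-\epsilon+\epsilon/K$.

Let $\lambda$ be the smallest positive gap between mean rewards in scenario $s$. Let $\mathcal P_s$ consist of the kernels obtained by tilting a single $p_s(\cdot\mid x,a)$ by $e^{\pm\lambda y}$. Suppose all their likelihood ratios against $p_s$ are below one. Then every pair $(x,a)$ has been sampled. The centered log moment generating function at $\pm\lambda$ is at most $\lambda^2/8$ by Hoeffding's lemma, so every empirical mean is within $\lambda/8$ of the truth. The greedy action is then optimal, and Assumption 2 holds.

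In each row $\theta_s=\theta$ for all $s$, and $\pi^{(J_*)}=\pi_{\theta T}$. Theorems 3.1 and 3.2 give the upper bounds. In a two-armed stochastic bandit, pseudo-regret is a positive multiple of the mistake count within each scenario, so the two rankings coincide.

Now let $u=\theta'T+o(T)$ with $\theta'<\theta$. In the first row, Theorem 3.1 gives linear regret because $D_s(\theta')>0$. In the others, (4) and (7) show that $R>TD_s((\theta+\theta')/2)$ with probability tending to one. Each mistake costs a fixed positive amount. □

*Proof of Proposition 4.1.* Let a policy have divergence $b$ from $\pi_0$ in scenario $s$, and let $\bar m$ be the average of its $T$ marginal gap laws. Data processing, superadditivity of divergence against a product law, and convexity give $b\ge T\,\mathrm{KL}(\bar m\|m_s)$. Its expected regret is thus at least $TD_s(b/T)$.

With Theorem 3.1 and the strict monotonicity of $D_s$, this forces the divergence of $\pi_u$ to be at least $u-o(T)$ in each scenario. By Lemma 3.1 and $\Lambda_u\ge0$, its prior average is at most $u+1$. Both claims follow. □

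*Proof of Proposition 4.2.* Initially $\mathbb P(R=0)=(3/4)^T=e^{-u}$. Put $q=2\,\mathbb E_{\pi_u}R/T$. Convexity and Lemma 3.1 give

$$\frac T2\,\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(1/2)\big)\le\mathrm{KL}(P_{\pi_u}\|P_{\pi_0})\le T\log(4/3)+1.$$

Since $2\log(4/3)<\log2$, the number $q$ stays bounded away from zero. □
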